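# Growing Maximal k-order Decomposable Graphs: A Short Proof by Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fractal tree algorithms of Pérez, Inza and Lozano learn a decomposable model by repeating a growing step, which builds a tree on the common neighbors of each minimal separator. They are correct because this step turns a maximal $k$-order decomposable graph into a maximal $(k+1)$-order one. The original proof of this theorem follows the evolution of the cliques, the separators and their neighborhoods. We replace that analysis with one observation: a set of fewer than $k$ vertices that disconnects the output must be a separator of the input, and the tree built for that separator reconnects its sides. The proof starts from the definitions and uses no external result. It also allows the edges of different separators to be interleaved, so that one theorem covers both the parallel and the sequential algorithm.

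*Keywords:* Decomposable graphs, $k$-trees, minimal separators, vertex connectivity, fractal tree algorithms.

## 1. Introduction

A high dimensional probability distribution is often approximated by a decomposable model, whose largest clique governs both the number of parameters and the cost of inference. For cliques of size two, a maximum likelihood model is given by a maximum weight spanning tree (Chow and Liu, 1968). For larger cliques the problem is NP-hard (Srebro, 2003).

Pérez, Inza and Lozano (2016) approach it with the **fractal tree** algorithms, which raise the clique size one unit at a time. Their main structural result, Theorem 23 of that work, says that a growing step applied to a **maximal $k$-order decomposable graph** (**M$k$DG**) returns an M$(k+1)$DG. We call it the **growing theorem**, and our aim is to give it a simple proof.

### 1.1. Related work

The proof of Pérez et al. (2016) imports a characterization of the edges that preserve decomposability, the structure of M$k$DGs, and a lemma on nested decomposable graphs (their Theorems 4 and 6 and Proposition 11). A case analysis on chains of cliques then describes how an edge changes the cliques and separators (Theorem 13). This leads, through Corollaries 14, 16 and 17 and Propositions 18 and 22, to an induction that maintains the shape of the neighborhood of every separator. We know of no other proof of the full theorem.

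A related construction appears in the theory of regular vines and cherry trees (Bedford and Cooke, 2002; Kovács and Szántai, 2016), where the new cliques are unions of cliques linked in a fixed junction tree. It corresponds to the parallel growing step. The growing theorem is more general, since it allows edges that become available only after other edges have been added.

The facts about decomposable graphs that we need are known, although we prove all of them.

- Lemma 6 is an elementary property of chordless paths.
- Lemma 7 is a form of the edge criterion of Deshpande et al. (2001).
- Lemma 8 is a standard companion to the theorem of Dirac (1961) that minimal separators are complete. The extremal choice in its proof, used again in Step 4 of the main proof, is folklore; see Lemma 2.1 in Pitz et al. (2026).

The link with connectivity also has precedents. M$(k+1)$DGs are the $k$-trees, which Rose (1974) characterized by their minimal separators, and Zeng and Yin (2015) as the $k$-connected chordal graphs with no $K_{k+2}$ minor. Step 4 is a direct proof of an implication of this kind. Castellví et al. (2023) cut $k$-connected chordal graphs along their separators of size $k$ to obtain $(k+1)$-connected pieces.

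### 1.2. Contributions

Our contribution is to treat the growing step as an increase in vertex connectivity. Adding edges never disconnects two vertices, so the work done at one separator cannot be undone at another. Hence there is no need to identify the separators of the intermediate graphs, or to describe how their neighborhoods interact. Chains of cliques, junction trees and elimination orderings are not needed either. The whole proof consists of three short lemmas and four short steps.

Section 2 gives the definitions and states the growing theorem. Section 3 explains the argument and the slightly stronger statement that it proves. Section 4 applies it to the algorithms, and Section 5 concludes. Appendix A contains the proofs.

## 2. Background

All graphs are finite, simple and undirected, on a vertex set $V$ of size $n$. We write $uv$ for the pair $\{u,v\}$, $G+uv$ for the addition of an edge, and $G-Q$ for the deletion of a set of vertices.

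### 2.1. Decomposable graphs

A path or a cycle is **chordless** if it is an induced subgraph. A **decomposable graph** (**DG**), or chordal graph, has no chordless cycle of length four or more. A set of pairwise adjacent vertices is **complete**, and a **clique** is an inclusion-maximal complete set.

A set $Q$ **separates** $u$ and $v$ if they lie in different components of $G-Q$. A **cut** is a set that separates some pair. A (minimal) **separator** is a set that is inclusion-minimal among those separating some given pair. The empty set is allowed in both definitions.

**Definition 1.** *The set $\mathbb{N}_G(Q)$, or $\mathbb{N}(Q)$, of **common neighbors** of $Q$ consists of the vertices adjacent to every vertex of $Q$, with $\mathbb{N}(\emptyset)=V$. The subgraph that it induces is the **mantle** of $Q$.*

The mantle of $Q$ is therefore a subgraph of $G-Q$.

**Definition 2.** *A non-adjacent pair $uv$ of a DG $G$ is a **candidate edge** if $G+uv$ is a DG. A pair $uv$ is an **edge due to** $S$ if $u$ and $v$ lie in different components of the mantle of $S$.*

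Pérez et al. (2016) call the latter pairs candidate edges due to $S$. Lemma 7 shows that they are indeed candidate edges.

**Definition 3.** *An **M$k$DG** is a DG in which every clique has size $k$ and every candidate edge, when added, creates a clique of size $k+1$.*

### 2.2. The growing theorem

We assume that $1\le k<n$. This is implicit in the original statement, since for $n=k$ there is no separator to treat and no M$(k+1)$DG on $V$.

**Theorem 4** (Pérez et al., 2016, Theorem 23). *Let $S_1,\dots,S_l$ be the separators of an M$k$DG $G^0$, in any order. For $i=1,\dots,l$, form $G^i$ by adding to $G^{i-1}$ a set $\mathcal{E}_i$ of edges due to $S_i$ in $G^{i-1}$, such that the mantle of $S_i$ in $G^i$ is a tree. Then $G^l$ is an M$(k+1)$DG.*

## 3. A connectivity-based strategy

Only two features of this construction matter: each new edge joins two components of a mantle, and the original common neighbors of each separator end up connected. Accordingly, we derive Theorem 4 from the following statement.

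**Theorem 5.** *Let $H$ be obtained from an M$k$DG $G$ by adding edges one at a time. Suppose that*

*(a) each edge, at the moment of its addition, is due in the current graph to some separator of $G$, and*

*(b) for every separator $S$ of $G$, the set $\mathbb{N}_G(S)$ lies in one component of $H-S$.*

*Then $H$ is an M$(k+1)$DG.*

### 3.1. Small cliques and large cuts

The separators of $G$ have size $k-1$. Condition (a) then keeps the graph decomposable, with cliques of size at most $k+1$. A cut of $H$ is also a cut of $G$, so a cut with fewer than $k$ vertices would have to be a separator of $G$. Condition (b) excludes this. These two bounds, an upper one on cliques and a lower one on cuts, force $H$ to be an M$(k+1)$DG.

### 3.2. An example

The path $1,2,3,4,5$ is an M2DG with separators $\{2\}$, $\{3\}$ and $\{4\}$. Treating $\{2\}$ and $\{4\}$ adds the edges $13$ and $35$. The mantle of $\{3\}$ now has components $\{1,2\}$ and $\{4,5\}$, which we may join by the edge $15$. The result is the M3DG with cliques $\{1,2,3\}$, $\{1,3,5\}$ and $\{3,4,5\}$.

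Neither end of the last edge was in the original mantle of $\{3\}$. The proof does not ask how they entered it. For (b) it is enough that $2$ and $4$ are now joined by a path avoiding $3$.

## 4. Fractal tree algorithms

Both algorithms of Pérez et al. (2016) start from the edgeless graph, which is an M1DG, and perform $k-1$ growing steps. The weight of an edge $uv$ due to $S$ is the empirical conditional mutual information of $X_u$ and $X_v$ given $\boldsymbol{X}_S$. The weights select the trees and play no part in the correctness proof.

### 4.1. Parallel and sequential fractal tree

Given an input $G$, the **parallel** step chooses a tree $T_S$ with vertex set $\mathbb{N}_G(S)$ for every separator $S$, and adds all these trees to $G$. The **sequential** step is the process in Theorem 4. Corollary 9 shows that both steps can always be completed and raise the order by one. Hence both algorithms return an M$k$DG.

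### 4.2. Computational complexity

A growing step weighs each pair of vertices at most once (Corollary 10). In the cost model of Pérez et al. (2016), a weight at step $i$ costs $\mathcal{O}(i\cdot N)$ for $N$ samples. Summing over the pairs and the steps recovers their bound of $\mathcal{O}(k^2\cdot n^2\cdot N)$ for computing the weights.

## 5. Conclusions

The growing step removes every cut of size $k-1$ and creates only cliques of size $k+1$. These two facts imply the growing theorem. They hold whatever the order in which the separators are treated, and even if the treatment of one is interrupted to work on another.

## Appendix A: Theoretical results

This appendix establishes, in order: i) three lemmas on decomposable graphs, ii) Theorem 5 and its special case Theorem 4, and iii) the two corollaries used in Section 4. The proof of the growing theorem ends with part ii).

The first lemma shows that separation can be tested inside a mantle.

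**Lemma 6.** *Let $G$ be a DG and $u,v\in\mathbb{N}(Q)$. Every chordless $u$–$v$ path avoiding $Q$ lies in $\mathbb{N}(Q)$. Consequently, $uv$ is due to $Q$ if and only if $Q$ separates $u$ and $v$.*

*Proof.* Suppose that a vertex $w$ of the path is not adjacent to some $q\in Q$. Follow the path from $w$ in both directions up to the first neighbors of $q$. This subpath and $q$ form a chordless cycle of length at least four, a contradiction. The second claim follows because the mantle is a subgraph of $G-Q$, and a shortest path in $G-Q$ is chordless. □

The second lemma describes the addition of one edge.

**Lemma 7.** *Let $uv$ be a non-adjacent pair of a DG $G$, and let $Q=\mathbb{N}(\{u,v\})$.*

*i) The only new clique of $G+uv$ is $Q\cup\{u,v\}$.*

*ii) The pair $uv$ is a candidate edge if and only if $Q$ separates $u$ and $v$.*

*iii) If $uv$ is due to $S$, then $Q=S$ and $uv$ is a candidate edge.*

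*Proof.* i) A new clique contains $u$ and $v$, so it lies in $Q\cup\{u,v\}$. This set is complete in $G+uv$, because two non-adjacent vertices of $Q$ would form a chordless 4-cycle of $G$ with $u$ and $v$.

ii) The graph $G+uv$ fails to be a DG exactly when $G$ has a chordless $u$–$v$ path with at least three edges. Such a path avoids $Q$. Conversely, a shortest $u$–$v$ path in $G-Q$ is such a path.

iii) We have $S\subseteq Q$ because $u,v\in\mathbb{N}(S)$. By Lemma 6, $S$ separates $u$ and $v$, so it contains all their common neighbors. Thus $Q=S$, and ii) applies. □

The third lemma says that the mantle of a separator reaches both of its sides.

**Lemma 8.** *Let $S$ be a minimal separator for $a$ and $b$ in a DG $G$, and let $A$ and $B$ be their components in $G-S$. Then $\mathbb{N}(S)$ meets both $A$ and $B$.*

*Proof.* Take a maximal $Q\subseteq S$ that has common neighbors $u\in A$ and $v\in B$; the empty set has this property. Suppose that there is some $s\in S\setminus Q$. By the minimality of $S$, there is a $u$–$v$ path in $G-(S\setminus\{s\})$. A shortest one lies in $\mathbb{N}(Q)$, by Lemma 6. It meets $S$ exactly in $s$, so the vertex before $s$ is in $A$ and the vertex after $s$ is in $B$. Both are common neighbors of $Q\cup\{s\}$, contrary to the choice of $Q$. Hence $Q=S$. □

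We can now prove the main result.

*Proof of Theorem 5.*

**Step 1: every separator $S$ of $G$ is complete and has size $k-1$.** By Lemma 8, some pair $uv$ is due to $S$ in $G$. By Lemma 7, it is a candidate edge and the only clique it creates is $S\cup\{u,v\}$. By Definition 3, this clique has size $k+1$.

**Step 2: $H$ is a DG whose cliques have size at most $k+1$.** This is true of $G$. By (a), Lemma 7 and Step 1, each addition preserves decomposability and creates only a clique of size $k+1$.

**Step 3: every cut of $H$ has size at least $k$.** Suppose that $S$ separates $a$ and $b$ in $H$, with $|S|\le k-1$. Then it separates them in $G$, so it contains a minimal separator of $G$ for $a$ and $b$. By Step 1, $S$ equals that separator. By Lemma 8, each of $a$ and $b$ is connected in $G-S$ to a vertex of $\mathbb{N}_G(S)$. By (b), $a$ and $b$ are then connected in $H-S$, a contradiction.

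**Step 4: $H$ is an M$(k+1)$DG.** Let $uv$ be a candidate edge of $H$ and $Q=\mathbb{N}_H(\{u,v\})$. By Lemma 7, $Q$ is a cut of $H$ and $Q\cup\{u\}$ is complete. Steps 2 and 3 give $|Q|=k$, so adding $uv$ creates a clique of size $k+2$.

It remains to show that every clique $C$ of $H$ has more than $k$ vertices. This is clear if $C=V$. Otherwise, choose $v\notin C$ whose set $Q$ of neighbors in $C$ is as large as possible. Since $C$ is a clique, there is some $u\in C\setminus Q$. The mantle of $Q$ contains $u$ and $v$. It has no edge from a vertex $c\in C$ to a vertex $w\notin C$, because $w$ would be adjacent to all of $Q\cup\{c\}$. Thus $uv$ is due to $Q$, and $Q$ is a cut by Lemma 6. Step 3 gives $|C|>|Q|\ge k$. □

*Proof of Theorem 4.* Add the edges of $\mathcal{E}_1,\dots,\mathcal{E}_l$ one at a time, in this order. Each edge of $\mathcal{E}_i$ joins two components of the current mantle of $S_i$, since otherwise it would close a cycle in the tree that this mantle becomes. This gives (a). That tree contains $\mathbb{N}_{G^0}(S_i)$ and is a subgraph of $G^l-S_i$, which gives (b). □

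We turn to the consequences for the algorithms.

**Corollary 9.** *On an M$k$DG $G$, both the parallel and the sequential growing step can always be completed, and both return an M$(k+1)$DG.*

*Proof.* Let $R\ne S$ be separators of $G$. By Step 1 there is some $r\in R\setminus S$. Both ends of an edge due to $R$ are already adjacent to $r$. Therefore:

$(*)$ adding an edge due to $R$ does not change the components left by deleting $S$.

*Parallel step.* The mantle of $S$ in $G$ has no edge, as its ends would form with $S$ a complete set of size $k+1$. By Lemma 6, the vertices of $T_S$ thus lie in distinct components of $G-S$. Add the trees one after another, edge by edge, and assume inductively that (a) has held so far. By $(*)$, the components of $G-S$ have been merged only by edges of $T_S$. Since $T_S$ has no cycle, its next edge joins two components that are still distinct, and so it is due to $S$. This proves (a). The trees $T_S$ give (b), and Theorem 5 applies.

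*Sequential step.* By Theorem 4, we only need to check that each $\mathcal{E}_i$ exists. Step 2 uses only (a), so it applies to $G^{i-1}$. Hence the mantle of $S_i$ in $G^{i-1}$ is a DG. It has no triangle, since one would form with $S_i$ a complete set of size $k+2$. It is therefore a forest, and it is disconnected by Lemma 8 and $(*)$. A non-empty set of edges due to $S_i$ extends it to a tree. □

**Corollary 10.** *During a growing step on an M$k$DG $G$, no pair $uv$ is due to two different separators of $G$, even at different moments. Hence the step needs at most one weight for each non-adjacent pair of $G$.*

*Proof.* Suppose that $uv$ is due to $S$ at one moment and to $R$ at the same or a later moment. By Lemma 7 iii), the sets of common neighbors of $u$ and $v$ at these moments are $S$ and $R$. Edges are never removed, so $S\subseteq R$, and Step 1 gives $S=R$. □
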